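# Head-Dependent Commitment of a Pumped Storage Unit Without Ramp Limits Takes Time $T^{\Theta(\log T)}$ Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The power of a pumped storage unit is proportional to the product of flow and head. Its commitment problem is therefore nonconvex even after the binary variables are fixed. We determine the complexity of this problem for one unit with constant flow limits and efficiencies, minimum run times, start-up costs, arbitrary inflows, a piecewise-linear volume–head curve, and no ramp limits. A dynamic program finds an exact global optimum over $T$ periods in time $T^{O(\log T)}$, up to a polynomial in the input length. Under the Exponential Time Hypothesis, the order of the exponent is optimal, and the problem is neither polynomially solvable nor NP-hard. Unconditionally, second-order cone formulations of the convex hull need size $T^{\Omega(\log T)}$ in the worst case. For an affine head curve and integer prices bounded by $\Pi$, one linear program of size polynomial in $T$ and $\Pi$ is exact for all such prices. Allowing ramp limits makes the problem NP-hard.**

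***Index Terms*—Single-Unit Commitment, Pumped Storage, Head Dependence, Convex Hull, Computational Complexity**

## I. Introduction

Lagrangian relaxation, self-scheduling and convex hull pricing all require the best response of one unit to a price series. This is the single-unit commitment problem (1UC). For thermal units it has polynomial dynamic programs (DP) and compact convex hull formulations [1], [2].

Qu et al. [3] sought the same tools for a pumped storage unit (PSU), using a DP over pumping and turbining intervals and a linear program (LP) derived from it. Ref. [4] notes that those interval costs are not conditioned on the reservoir volumes at the interval ends. It gives an exact hull of possibly exponential size and a grid approximation. Without ramping, storage resembles lot-sizing. At an extreme point, at most one period between two contacts with the reservoir bounds runs at partial power, and this leads to polynomial algorithms [5]–[7].

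These results assume that the power obtained from a given flow does not depend on the stored volume. In a real plant it is proportional to the head, which falls as the reservoir empties. The head effect is a central difficulty in hydro scheduling [8]. It has been treated by piecewise-linear approximation [9], nonlinear programming [10] and spatial branch-and-bound [11]. To our knowledge, no exact algorithm with a subexponential worst-case bound was known, even for a single unit.

The head effect destroys the lot-sizing structure. Water left in the reservoir raises the output of later periods, so optimal volumes can lie at interior points that move continuously with the prices. We show that these points are governed by a longest path problem with one real parameter.

Two ideas come from the theory of parametric paths. The first is Gusfield's halving argument [12], which was applied to nonconvex path objectives in [13] and extended to polynomial weights in [14]. The second is the recursive networks of Carstensen [15] and Mulmuley and Shah [16], on which Lemma 2 is modeled.

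For the model of Section II, which has no ramp limits, the contributions are as follows.

i) We give an exact algorithm with running time $T^{O(\log T)}\mathrm{poly}(I)$, where $I$ is the input length. For an affine head curve and bounded integer prices, we also give an exact LP whose constraints do not depend on the prices. Its size is polynomial in $T$ and the price bound.

ii) We prove a matching lower bound under the Exponential Time Hypothesis (ETH), and an unconditional bound of $T^{\Omega(\log T)}$ on second-order cone formulations of the convex hull. Both hold for every fixed unit that can pump and generate, with a suitable reservoir that has an affine head curve and no inflow. We also show that adding ramp limits makes the problem NP-hard.

Section II states the model. Sections III and IV prove the upper and lower bounds. Section V gives an example, and Section VI concludes.

## II. Model of the Head-Dependent PSU-1UC

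As in [3], the unit is either turbining ($x_t=1$) or pumping ($x_t=0$), and standing idle is pumping at zero flow. The problem is

$$\max\ \sum_{t=1}^T\big(\pi_tP_t-C^{on}x_t-C^{up}u_t\big).\tag{1a}$$

For $t=1,\dots,T$, the unit constraints are

$$x_t\in\{0,1\},\qquad u_t=\max\{x_t-x_{t-1},0\},\tag{1b}$$

$$\sum_{i=t-T^p+1}^{t}u_i\le x_t,\qquad \sum_{i=t-T^q+1}^{t}u_i\le 1-x_{t-T^q},\tag{1c}$$

$$z^{\min}x_t-z^q(1-x_t)\le z_t\le z^{\max}x_t,\tag{1d}$$

and the reservoir constraints are

$$U_t=U_{t-1}+w_t-z_t,\qquad \underline U_t\le U_t\le\overline U_t,\tag{1e}$$

$$P_t=\eta(x_t)\big[G(U_{t-1}+w_t/2)-G(U_t-w_t/2)\big].\tag{1f}$$

Here $\pi_t$ is the price, $P_t$ the net output, $z_t$ the net release, $w_t$ the inflow, and $U_t$ the upstream volume at the end of period $t$. The constants $C^{on}$ and $C^{up}$ are the no-load and start-up costs. The minimum turbining and pumping times are $T^p,T^q\in[1,T]$. The flow limits satisfy $0\le z^{\min}\le z^{\max}$ and $z^q\ge0$. With efficiencies $\eta^p,\eta^q\in(0,1]$, we put $\eta(1)=\eta^p$ and $\eta(0)=1/\eta^q$. We set $x_t=u_t=0$ for $t\le0$, and $\underline U_0=\overline U_0=U_0$ is given. All data are rational.

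The head $h(U)$ is a continuous piecewise-linear function of the upstream volume, as for a closed pair of reservoirs or a constant tailwater level. Its antiderivative $G$ is the potential energy, so (1f) is the energy balance. For affine $h$ it becomes the usual bilinear formula

$$P_t=\eta(x_t)\,z_t\,h\big((U_{t-1}+U_t)/2\big).\tag{2}$$

Unlike [3], the model assumes that the unit can cross its flow range within one period. Section IV-D shows why an assumption of this kind is needed.

## III. Exact Solution of the Model

### A. Structure of Optimal Schedules

The *state* of the unit is its mode together with the time spent in that mode, capped at $T^p$ or $T^q$. There are at most $2T$ states, and (1b)–(1c) specify the allowed transitions. Once the transition in period $t$ is fixed, (1f) shows that the profit of the period has the form

$$f_t(U_{t-1})+g_t(U_t),\tag{3}$$

where $f_t$ and $g_t$ are continuous and piecewise quadratic. Let $K_t$ consist of the two bounds on $U_t$ and the values of $U_t$ at which an argument of $G$ in (1f) is a breakpoint of $h$.

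A period is *tight* if $z_t$ is an endpoint of the flow interval of its mode, and *free* otherwise. The free periods cut the time points $0,\dots,T$ into *blocks*. In a block $[s,t]$, the periods $s+1,\dots,t$ are tight, while the periods $s$ and $t+1$ are free if they exist. A block may be a single time point.

A *pattern* on $[s,t]$ is an allowed sequence of states together with an endpoint flow for each of the periods $s+1,\dots,t$. Its *type* is $\tau=(s,t,\sigma,\sigma',D)$, where $\sigma$ and $\sigma'$ are its first and last states and $D$ is its total release. We have

$$D\in\mathcal D=\{iz^{\min}+jz^{\max}-lz^q:\ i,j,l\in[0,T]_{\mathbb Z}\},$$

so there are polynomially many types.

A pattern $p$ and a starting volume $y=U_s$ determine $U_s,\dots,U_t$, each as $y$ plus a constant. Let $R_p(y)$ be the profit of periods $s+1,\dots,t$, or $-\infty$ if one of these volumes violates its bounds. Define

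$$\Omega_\tau(y)=\max\{R_p(y):\ p\text{ has type }\tau\}.$$

A *cover* of $\tau$ is a set of patterns that contains a maximizer for every $y$ with $\Omega_\tau(y)>-\infty$.

**Lemma 1:** Fix a cover of every type. If (1) is feasible, it has an optimal solution in which every block $[s,t]$ uses a pattern $p$ from a cover and satisfies one of the following conditions:

(a) $U_i\in K_i$ for some $i\in[s,t]$;

(b) $y=U_s$ is the vertex of a strictly concave quadratic piece of

$$\psi(y)=g_s(y)+R_p(y)+f_{t+1}(U_t(y)),$$

where the last term is omitted if $t=T$.

**Proof:** An optimum exists by compactness. Choose one with the largest number of tight periods. In each block, replace the pattern by a member of the cover that has the same type and is optimal at the same $y$. The end states, the end volumes and the set of tight periods are unchanged, and the solution stays optimal.

Consider a block that violates (a). Then $s\ge1$. Shifting all its volumes by a small amount changes only the flows of the adjacent free periods. The shift is therefore feasible in both directions, and it changes the profit by the change in $\psi$. Near $y$, the function $\psi$ is a single quadratic with a local maximum at $y$. Hence either (b) holds or this quadratic is constant.

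In the constant case, increase $y$ until (a) holds. No adjacent period can become tight on the way, since that would give an optimum with more tight periods. The other blocks do not move, so the blocks can be treated one at a time. (Q.E.D.)

### B. Dynamic Programming Model

**Proposition 1:** An exact optimal solution of (1), or its infeasibility, can be determined in time $T^{O(\log T)}\mathrm{poly}(I)$.

**Proof:** We first compute small covers and then join the blocks.

*1) Covers.* We store $\Omega_\tau$ as a partition of the real line into breakpoints and open intervals. Each part is marked infeasible, or carries a pattern that is optimal throughout the part and one quadratic equal to its profit there. The stored patterns form a cover. For $t-s\le1$, $O(I)$ breakpoints suffice.

For $t-s\ge2$, let $m=\lfloor(s+t)/2\rfloor$. Then

$$\Omega_{(s,t,\sigma,\sigma',D)}(y)=\max_{\sigma'',D'}\Big\{\Omega_{(s,m,\sigma,\sigma'',D')}(y)+\Omega_{(m,t,\sigma'',\sigma',D-D')}\Big(y-D'+\sum_{i=s+1}^m w_i\Big)\Big\}.\tag{4}$$

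The maximum has at most $M=2T(T+1)^3$ terms. Suppose that every function on the right has at most $n$ breakpoints. Together they have at most $2Mn$. Between consecutive ones, each term is a quadratic or $-\infty$. Two distinct quadratics meet at most twice, so each of these intervals needs at most $M(M-1)$ further breakpoints. The number $n'$ of breakpoints on the left thus satisfies

$$n'+1\le(2Mn+1)M^2\le 2M^3(n+1).$$

The recursion has depth at most $\lceil\log_2T\rceil$. Every cover therefore has size $T^{O(\log T)}I$.

Each stored quadratic is a sum of at most $2T$ rationally shifted input quadratics, so it has polynomial encoding length. Each breakpoint is rational or a root of a rational quadratic of polynomial encoding length. Such numbers can be compared exactly in polynomial time. Thus all covers are computed within the stated time.

*2) Joining blocks.* For each pattern in a cover, and each choice of modes in the two adjacent periods, list the values $y$ that satisfy (a) or (b) and have $R_p(y)>-\infty$. There are polynomially many per pattern, and all are rational.

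Create a node of weight $R_p(y)$ for each listed pair $(p,y)$. Join a node ending at time $t$ to a node starting at time $t+1$ whenever their states and volumes define a feasible period $t+1$. Give this arc the profit of that period.

The resulting graph is acyclic and has size $T^{O(\log T)}\mathrm{poly}(I)$. Every path that starts in the initial state at time $0$ and ends at time $T$ is a feasible schedule. By Lemma 1, one of these paths is optimal whenever (1) is feasible. A longest path computation completes the algorithm. (Q.E.D.)

### C. LP Model for Bounded Integer Prices

Markets have a price tick and a price cap. Measured in ticks, their prices are bounded integers.

**Proposition 2:** Let $h$ be affine and let $\Pi$ be a positive integer. In time $\mathrm{poly}(I,\Pi)$ one can construct a network flow LP of size $\mathrm{poly}(T,\Pi)$ whose constraints do not depend on prices or costs. For all integer prices with $|\pi_t|\le\Pi$ and all costs, its optimal vertices give optimal solutions of (1).

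**Proof:** Let $\kappa$ be the slope of $h$. The sets $K_t$ now contain only the volume bounds. We count the starting volumes that Lemma 1 allows, over all admissible prices.

In case (a), $y$ is a volume bound shifted by a sum of consecutive inflows and an element of $\mathcal D$. There are polynomially many such values.

In case (b), equation (2) shows that $y$ is the unique zero of the affine function

$$\psi'(y)=-\pi_s\eta(x_s)\,h\Big(y-\frac{w_s}2\Big)+\kappa\sum_{i=s+1}^t\pi_i\eta(x_i)z_i+\pi_{t+1}\eta(x_{t+1})\,h\Big(U_t(y)+\frac{w_{t+1}}2\Big),$$

where the last term is again omitted if $t=T$. All periods in the sum are tight. The sum therefore equals $\eta^p(\alpha z^{\min}+\beta z^{\max})-\gamma z^q/\eta^q$ for integers $\alpha,\beta,\gamma$ of magnitude at most $T\Pi$. Hence $y$ is determined by

$$(s,\ t,\ x_s,\ x_{t+1},\ \pi_s,\ \pi_{t+1},\ D,\ \alpha,\ \beta,\ \gamma),$$

and this tuple takes $\mathrm{poly}(T,\Pi)$ values.

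Every other volume in a block differs from $y$ by a sum of consecutive inflows and an element of $\mathcal D$. We obtain price-independent sets $\mathcal U_t\subseteq[\underline U_t,\overline U_t]$ of polynomial size. For every admissible price series, they contain the volumes of an optimal schedule.

Form a network with nodes $(t,\sigma,U)$, $U\in\mathcal U_t$, and one arc for each feasible period. An arc $e$ fixes its period $t(e)$ and the values $P_e,x_e,u_e$. The LP is

$$\max\sum_e\big(\pi_{t(e)}P_e-C^{on}x_e-C^{up}u_e\big)\varphi_e\tag{5}$$

over unit flows $\varphi\ge0$ from the initial node to layer $T$. Its vertices are paths. Every path is a feasible schedule, and one of them is optimal for (1). (Q.E.D.)

## IV. Lower Bounds

We encode $\Theta(\log^2T)$ bits in the amount of water pumped in the first period. The remaining periods read and test these bits through the head.

Let $k\ge2$ and $n=2^k$. A *constraint system* has variables $v_1,\dots,v_k\in\{0,\dots,n-1\}$ and a set $\mathcal R_{ij}$ of allowed pairs for each $i<j$. A *solution* satisfies $(v_i,v_j)\in\mathcal R_{ij}$ for all $i<j$.

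### A. An Auxiliary Network

**Lemma 2:** Given a constraint system, one can construct in time $2^{O(k)}$ a layered network with one source, one sink, no parallel arcs, and rational arc data $c_e,b_e$ with the following properties. For every source–sink path $p$ and every real $\xi$,

$$F(p,\xi)=\sum_{e\in p}(c_e+b_e\xi)-\xi^2\le0.$$

Equality holds exactly at one pair $(p_v,\xi_v)$ for each solution $v$, and $\xi_v\in[0,1]$. For each $i<j$, there is a layer in which the arc of $p_v$ determines $(v_i,v_j)$.

**Proof:** *1) Construction.* The *code* of a value $a\in\{0,\dots,n-1\}$ at level $\ell\in\{1,\dots,k\}$ is $a(1+2n\ell)$. Codes are at most $\Lambda=3kn^2$. The sum of a level-$i$ code and a level-$j$ code is $(a+a')+2n(ia+ja')$, which determines $(a,a')$ when $i\ne j$. Put $B=25n^2\Lambda^2$ and $\delta_\ell=B^{-\ell}$.

Write each position $m\in\{1,\dots,n-1\}$ as $2^{\ell-1}m'$ with $m'$ odd. Its level is $\ell(m)=\ell$, and its sign $\chi_m\in\{1,-1\}$ is defined by $\chi_m\equiv m'\pmod 4$.

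A path chooses a code $q_m$ of level $\ell(m)$ at every position $m$. Its node in layer $m$ is the integer

$$r_m=\sum_{i\le m}\chi_iq_i,\qquad |r_m|\le n\Lambda .$$

The source is $r_0=0$, and all nodes of layer $n-1$ are joined to the sink.

Let $y_m=\delta_{\ell(m)}q_m$. For $i<\ell(m)$, the positions $m^\pm=m\pm2^{i-1}$ have level $i$. Define

$$X_{m,i}=\chi_m\big(q_{m^+}r_{m^+-1}-q_{m^-}r_{m^-}\big).$$

Writing $\mathrm{avg}_\ell$ for the average over the positions $m$ of level $\ell$, set

$$F_0=-\xi^2+\sum_{\ell=1}^k\mathrm{avg}_\ell\Big[2y_m\xi-y_m^2-2\delta_\ell\sum_{i<\ell}\delta_iX_{m,i}\Big].\tag{6}$$

Each of the two products in $X_{m,i}$ depends on a single arc. Thus $F_0$ has the required form.

Call level $\ell$ *consistent* if all its positions carry the same code $d_\ell$. For $0<a<2^{i-1}$, the positions $m-a$ and $m+a$ have the same level, which is below $i$, and opposite signs. If levels $1,\dots,i$ are consistent, it follows that $r_{m^+-1}-r_{m^-}=\chi_mq_m$, and hence

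$$X_{m,i}=d_iq_m.\tag{7}$$

*2) Consistent paths.* If all levels are consistent, (6) and (7) give

$$F_0=-\Big(\xi-\sum_\ell\delta_\ell d_\ell\Big)^2 .$$

The sum lies in $[0,2\Lambda/B]\subseteq[0,1]$.

*3) Inconsistent paths.* Let $j$ be the first inconsistent level, and put $\zeta=\sum_{i<j}\delta_id_i$. By (7),

$$F_0=-(\xi-\zeta)^2+\sum_{\ell\ge j}\mathrm{avg}_\ell\big[2y_m(\xi-\zeta)-y_m^2\big]+E,$$

where $E$ collects the terms of (6) with $j\le i<\ell$. Since $|X_{m,i}|\le2n\Lambda^2$, we have $|E|\le16n\Lambda^2\delta_j^2/B$.

Let $\mu=\mathrm{avg}_j\,y_m$ and $\nu=\sum_{\ell>j}\mathrm{avg}_\ell\,y_m$. Then $0\le\mu\le\Lambda\delta_j$ and $0\le\nu\le2\Lambda\delta_j/B$. Maximizing over $\xi$ gives

$$F_0\le(\mu+\nu)^2-\mathrm{avg}_j\,y_m^2+E\le-\mathrm{avg}_j(y_m-\mu)^2+24n\Lambda^2\delta_j^2/B.$$

Level $j$ has at most $n/2$ positions, and two of its values $y_m$ differ by at least $\delta_j$. Their variance is therefore at least $\delta_j^2/n$. By the choice of $B$, $F_0<0$.

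*4) Testing the constraints.* The signs within a level alternate, starting with $+1$. The number of level-$\ell$ positions up to $m$ is $\lfloor m/2^\ell+1/2\rfloor$. For $m=2^j-2^i$ with $i<j$, this number is odd exactly when $\ell\in\{i,j\}$. A consistent path therefore has $r_m=d_i+d_j$ in that layer, which determines the encoded pair $(v_i,v_j)$.

For each $i<j$, subtract $1$ from every arc entering a node of that layer whose pair is not in $\mathcal R_{ij}$. The resulting function $F$ has all the stated properties. (Q.E.D.)

### B. Embedding the Network in a Price Series

A *fixed unit* means fixed values of $z^{\min},z^{\max},z^q,\eta^p,\eta^q,T^p,T^q$, with $z^{\max}>0$ and $z^q>0$. Choose the volume unit so that $z^{\max}=1$, and measure volumes from the initial level. We use the reservoir

$$h(U)=H+U,\quad H=T^3,\quad U_0=0,\quad -T\le U_t\le\tfrac14,\quad w_t=0.\tag{8}$$

**Lemma 3:** For every fixed unit there is $T_0(k)=2^{O(k)}$ with the following property. Given a constraint system and $T\ge T_0(k)$, one can compute in time $\mathrm{poly}(T)$ positive prices, positive costs and a number $c^*$ such that, with reservoir (8):

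- every feasible schedule has profit at most $c^*$;
- the schedules with profit $c^*$ correspond one-to-one to the solutions $v$;
- on these schedules, the indicator of each event $(v_i,v_j)=(a,a')$, $i<j$, is a linear function of $x$.

**Proof:** Divide the objective by $\eta^p$, so that $\eta(1)=1$ and $\eta(0)=\rho:=1/(\eta^p\eta^q)$. The costs below refer to this scaled objective.

Let the network of Lemma 2 have $J$ layers of arcs and at most $\omega$ nodes per layer. Put

$$S=2\omega^2,\qquad L=2JS+T^p,\qquad N^*=J(L+S).$$

After period 1, place $J$ *zones*, each preceded by $T^q$ *gap* periods. A zone consists of a *core* of $L$ periods followed by $S$ *slots* of two periods each. All periods after the last zone are also gap periods. Take $T_0\ge100$ large enough for this layout.

Set

$$C^{on}=H-N^*,\qquad C^{up}=T^{-4},\qquad \pi_1=\frac{N^*}{\rho H},\qquad \pi_t=1+p_t\quad(t\ge2).$$

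In gaps, $p_t=-T^{-5}$. In zones, $p_t=T^{-9}\gamma_t+\theta_t$, with $\gamma_t$ given in Table I. The numbers $\theta_t$ are chosen in steps 3 and 4 and satisfy $|\theta_t|\le T^{-11}$.

TABLE I. Values of $\gamma_t$ in a zone

| Period | $\gamma_t$ |
|---|---|
| First and last core periods | $1$ |
| Core period number $JS+1$ | $-2$ |
| Other core periods | $0$ |
| First period of a slot | $-1$ |
| Second period of a slot | $1$ |

We drop (1c) and show that every optimum of the relaxed problem satisfies it.

*1) Flows.* Suppose that $z_t<x_t$ for some $t\ge2$. Increasing $z_t$ is feasible, because volumes decrease and the lower bound in (8) is redundant. Period $t$ gains at a rate of at least $(H-T)/2$. By (2), each later period loses at a rate of at most $2$. Hence every optimum has $z_t=x_t$ for $t\ge2$.

If $x_1=1$, idling in period 1 instead saves at least $H-T$ and forgoes a revenue of at most $T$. It keeps all volumes at most $0$, lowers no later head, and does not increase the number of start-ups. Thus $x_1=0$, and $z_1=-\xi$ with $0\le\xi\le\bar\xi:=\min\{z^q,1/4\}$.

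Let $N=\sum_tx_t$ and $A=N^*/(2H)$. Let $h_t\in[H-T,H]$ be the mean head in period $t$. Then $\sum_tx_th_t=N(H+\xi)-N^2/2$, and the pumping cost is $N^*\xi+A\xi^2$. The profit therefore equals

$$\frac{(N^*)^2}2+(N-N^*)\xi-\frac{(N-N^*)^2}2-A\xi^2+\sum_{t\ge2}x_tp_th_t-T^{-4}\sum_tu_t.\tag{9}$$

*2) Commitment.* Call a schedule of this form *regular* if $N=N^*$ and it turbines exactly in the core and the first $s_j$ slots of each zone $j$, for some $s_j\in\{0,\dots,S\}$. Regular schedules satisfy (1c). One exists for every $\xi\in[0,\bar\xi]$, namely $s_j=S/2$. We compare an optimum with a regular schedule that has the same $\xi$.

- If $N\ne N^*$, the second and third terms of (9) sum to at most $-1/4$. The last two terms have total magnitude at most $T^{-1}+T^{-3}$ in any schedule. So $N=N^*$.
- Zone periods contribute at most $3T^{-5}$ in magnitude to $\sum x_tp_th_t$, and start-ups cost at most $T^{-3}$. Turbining in a gap costs at least $T^{-2}/2$. So the unit is idle in all gaps.
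- Exactly $J(L+2S)-N^*=JS$ zone periods are then idle, so every zone contains a start-up. An additional start-up costs $T^{-4}>6T^{-5}$. So each zone contains a single run. This run misses at most $JS$ periods of the zone, and hence contains core period $JS+1$.
- By Table I, such a run has $\sum x_t\gamma_t\le0$. Equality holds exactly when it covers the core and a whole number of slots. Moreover, $\sum x_tp_th_t$ differs from $T^{-6}\sum x_t\gamma_t$ by at most $3T^{-7}$. So equality holds in every zone.

Thus every optimum is regular.

In a regular schedule, the head drops by $1$ in each turbining period. Each core therefore contributes the constant $2JS-L+1$ to $\sum x_t\gamma_th_t$, and each of the $JS/2$ used slots contributes $-1$. The profit of a regular schedule is thus a constant plus $\sum x_t\theta_th_t-A\xi^2$.

*3) Realizing affine rewards.* Define

$$W_1=\xi,\qquad W_{j+1}=W_j+S-2s_j,$$

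so that $|W_j|\le T$. The volume at the end of core $j$ is $W_j-jL-(j-1)S$. Hence the mean head in the last core period of zone $j$, and in each used slot period of that zone, is $W_j$ plus a known constant in $[0,H]$.

A used slot with perturbations $(\theta',\theta'')$ contributes $(\theta'+\theta'')(W_j+c)-\theta''$, where $c$ is the known constant of its first period. This can be any affine function of $W_j$.

Let affine functions $\Phi_{j,s}$ be given for all $j$ and all $s\in\{0,\dots,S\}$. Let slot $s$ of zone $j$ realize $\Phi_{j,s}-\Phi_{j,s-1}$, let the last core period realize the slope of $\Phi_{j,0}$, and put $\theta_t=0$ elsewhere. The profit of every regular schedule is then

$$c^*-A\xi^2+\sum_j\Phi_{j,s_j}(W_j)\tag{10}$$

for a computable constant $c^*$. If all coefficients of the $\Phi_{j,s}$ have magnitude at most $T^{-15}$, then $|\theta_t|\le T^{-11}$ as required.

*4) Simulating the network.* Give the nodes of each layer distinct labels. Take them from $\{0,1,\dots,\omega-1\}$ in even layers and from $\{0,\omega,\dots,(\omega-1)\omega\}$ in odd layers. The source and the sink get label $0$.

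Represent an arc from label $\lambda$ to label $\lambda'$ by

$$s=S/2+\lambda'-\lambda\in\{1,\dots,S-1\}.$$

Distinct arcs of a layer get distinct values of $s$.

Let $M=T^{-18}$. If $s$ represents an arc $e$ of layer $j$, let $\lambda_{j,s}$ be the label of its tail and put

$$\Phi^0_{j,s}(W)=A\varepsilon^2c_e+A\varepsilon b_e(W+2\lambda_{j,s}).$$

Here $\varepsilon\in(0,\bar\xi]$ is a rational of polynomial encoding length. We take it so small that the coefficients of these functions, and their values for $|W|\le T$, have magnitude at most $M/(3J)$. If $s$ represents no arc, put $\lambda_{j,s}=0$ and $\Phi^0_{j,s}=-M$.

Choose the $\Phi_{j,s}$ so that

$$\sum_j\Phi_{j,s_j}(W_j)=\sum_j\Phi^0_{j,s_j}(W_j)-M\sum_j\big[(W_j+2\lambda_{j,s_j})^2-\xi^2\big].\tag{11}$$

This is possible because

$$(W_j+2\lambda)^2-\xi^2=4\lambda W_j+4\lambda^2+\sum_{i<j}(W_{i+1}^2-W_i^2),$$

and $W_{i+1}^2-W_i^2$ is affine in $W_i$ once $s_i$ is given. The resulting coefficients have magnitude at most $2MT^2\le T^{-15}$.

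Write $W_j+2\lambda_{j,s_j}=\xi+m_j$, where $m_j$ is an even integer. Since $0\le\xi\le1/4$, the bracket in (11) is $0$ if $m_j=0$ and at least $3$ otherwise. If some $m_j\ne0$, or some $s_j$ represents no arc, the profit is therefore at most $c^*-2M/3$.

In the remaining case, induction on $j$ shows that $W_{j+1}=\xi-2\lambda'$, where $\lambda'$ is the label of the head of the $j$-th arc. The condition $m_{j+1}=0$ says that the next arc starts at that node. So the arcs form a source–sink path $p$. Conversely, every such path has all $m_j=0$ and $\sum_js_j=JS/2$, and so defines regular schedules. By (10) and (11), their profit is

$$c^*+A\varepsilon^2F(p,\xi/\varepsilon).$$

Lemma 2 now gives the first two claims, since $\varepsilon\xi_v\in[0,\bar\xi]$.

Finally, the indicator of $s_j=s$ is the value of $x$ in slot $s$ of zone $j$ minus its value in slot $s+1$. Arc indicators are thus linear in $x$, and the third claim follows from the last statement of Lemma 2. (Q.E.D.)

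### C. Running Time and Convex Hull

We use the following consequence of ETH [17]: 3-colorability of graphs with $m$ vertices cannot be decided in time $2^{o(m)}$.

**Proposition 3:** Assume ETH. For every fixed unit, no algorithm solves (1) in time $T^{o(\log T)}\mathrm{poly}(I)$. This holds even for reservoir (8), with positive prices and the two positive costs as the only input.

**Proof:** Given a graph with $m$ vertices, take the least even $k$ with $k^2/2\ge m$. Split the vertices into $k$ groups of at most $k/2$ vertices each. Let $v_i$ encode the colors of group $i$, using two bits per vertex. Let $\mathcal R_{ij}$ contain the pairs that properly 3-color the union of groups $i$ and $j$.

The system has a solution exactly when the graph is 3-colorable. By Lemma 3, one instance of (1) with $T,I\le2^{O(k)}$ decides this. The assumed algorithm would take time $2^{o(k^2)}=2^{o(m)}$, which contradicts ETH. (Q.E.D.)

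ETH also excludes quasi-polynomial algorithms for NP-hard problems. Propositions 1 and 3 therefore show that, under ETH, problem (1) is neither polynomially solvable nor NP-hard.

Let $\mathcal H_T$ be the convex hull of the feasible vectors $(x,u,P)$. A *second-order cone formulation* writes $\mathcal H_T$ as a linear image of an affine slice of a product of second-order cones and half-lines. Its size is the dimension of that product.

We use a theorem of Fawzi and Parrilo [18, Theorem 1] on the polytope $\mathrm{COR}(m)=\mathrm{conv}\{bb^\top:b\in\{0,1\}^m\}$, $m\ge2$. Every formulation of it over three-dimensional second-order cones needs at least $7^{-1/2}(9/7)^{m/2}$ cones. As noted there, a cone of dimension $d$ can be replaced by at most $d$ three-dimensional ones.

**Proposition 4:** For every fixed unit with reservoir (8), every second-order cone formulation of $\mathcal H_T$ has size $T^{\Omega(\log T)}$.

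**Proof:** Choose $k=\Omega(\log T)$ with $T_0(k)\le T$, and apply Lemma 3 with all pairs allowed. The profit is linear in $(x,u,P)$. The hyperplane of profit $c^*$ therefore cuts out a face of $\mathcal H_T$, which is the convex hull of one schedule for each $v$.

Regard $v$ as a vector of $k^2$ bits. A product of two bits is a sum of indicators of events $(v_i,v_j)=(a,a')$, so it is linear in $x$ on these schedules. The face thus maps linearly onto $\mathrm{COR}(k^2)$.

Adding one equation and composing linear maps does not increase the size of a formulation. The size is therefore $2^{\Omega(k^2)}=T^{\Omega(\log T)}$. (Q.E.D.)

### D. Ramp Limits

**Proposition 5:** Add to (1) the constraint $|z_t-z_{t-1}|\le V$ whenever $x_{t-1}=x_t=1$. With flow limits and prices of either sign as input, the resulting problem is NP-hard. This holds even for $V=0$, an affine head curve, no inflow and no pumping.

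**Proof:** Take a Subset Sum instance with positive integers $a_1,\dots,a_m$, each at most the target $A$. Let $T=3m$, $T^p=2$, $T^q=1$, $z^q=0$, $[z^{\min},z^{\max}]=[1,A]$, $\eta^p=1$, $C^{on}=0$ and $C^{up}=1$. Let $h(U)=H+U$ with $H=5m^2A^3$. Require $U_0=0$, $U_t\in[-2A,0]$ and $U_T=-2A$. The prices in the $i$-th triple of periods are

$$-1/a_i^2,\qquad(1+2a_i/H)/a_i^2,\qquad-10A.$$

The total positive revenue is at most $4AH$, while turbining in a third period costs at least $5AH$. A schedule that does so has profit below $-1$.

In every other schedule, each run consists of the first two periods of some triple $i$, with a common flow $y_i$. These flows sum to $A$. By (2), the profit of such a run is

$$-\frac{(y_i-a_i)^2}{a_i^2}-\frac{2y_i(H-h_i)}{a_iH},$$

where $h_i\in[H-2A,H]$ is the mean head in its second period.

If a subset sums to $A$, running it with $y_i=a_i$ earns at least $-4mA/H=-4/(5mA^2)$. Otherwise $\sum|y_i-a_i|\ge1$ over the runs of every such schedule, and the Cauchy–Schwarz inequality bounds the profit by $-1/(mA^2)$. The optimal value therefore decides the instance. (Q.E.D.)

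**Discussions:**

i) *More detailed units.* The proof of Proposition 1 uses only polynomially many states, a fixed number of flow endpoints, and the form (3). It therefore also covers a separate idle mode, a fixed-speed pump, shut-down costs, start-up flow limits and a fixed number of forbidden flow zones.

ii) *Decomposition and pricing.* Proposition 1 evaluates the unit's term in the Lagrangian dual exactly, together with a subgradient. Proposition 4 shows that this subroutine cannot be replaced by an exact linear or second-order cone hull of polynomial size.

iii) *Price precision.* The hard instances need finely resolved prices, as Proposition 2 shows. They need very little head variation, since the head in (8) changes only by a fraction of order $T^{-2}$.

## V. Case Study

A small example shows why case (b) of Lemma 1 is necessary. Let $T=3$, $h(U)=10+U$, $U_0=8$, $U_3=0$ and $0\le U_t\le10$. The turbine has flow range $[1,4]$ and efficiency $1$. There is no pump, no commitment cost and no minimum run time. The prices are $(3,6,2)$.

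With $G(U)=10U+U^2/2$, the profit is $336+3G(U_1)-4G(U_2)$. Since $U_2\ge U_1-4\ge0$, it is at most

$$482-(U_1-6)^2/2.$$

The unique optimum releases $(2,4,2)$ and earns $482$. It has two free periods with no reservoir bound active between them. A constant-head model would release $(4,4,0)$, which earns $480$.

If $\pi_2$ varies near $6$, the same calculation gives the optimal volume $U_1=4\pi_2-18$. No finite volume grid is therefore exact for all real prices. The grid of Proposition 2 is exact because its prices are bounded integers.

## VI. Conclusion

The head-dependent commitment of one pumped storage unit, with constant flow limits and efficiencies and no ramp limits, can be solved exactly in time $T^{O(\log T)}\mathrm{poly}(I)$. Under ETH the order of the exponent is optimal for every unit that can pump and generate. The convex hull has no polynomial-size second-order cone formulation in the worst case. For an affine head curve and polynomially bounded integer prices, a polynomial-size LP is nevertheless exact.

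The constants in our exponents are large, and we have not tested the algorithms numerically. It remains open whether the full convex hull has a conic formulation of quasi-polynomial size.

## References

[1] A. Frangioni and C. Gentile, "Solving nonlinear single-unit commitment problems with ramping constraints," *Oper. Res.*, vol. 54, no. 4, 2006.

[2] Y. Guan, K. Pan, and K. Zhou, "Polynomial time algorithms and extended formulations for unit commitment problems," *IISE Trans.*, vol. 50, no. 8, 2018.

[3] M. Qu, T. Ding, Y. Sun, C. Mu, K. Pan, and M. Shahidehpour, "Convex hull model for a single-unit commitment problem with pumped hydro storage unit," *IEEE Trans. Power Syst.*, vol. 38, no. 5, pp. 4867–4880, 2023.

[4] B. Yang, K. Pan, and M. R. Hesamzadeh, "Pumped-storage hydropower scheduling: An event-based convex-hull approach," arXiv:2605.03374, 2026.

[5] M. Florian and M. Klein, "Deterministic production planning with concave costs and capacity constraints," *Manage. Sci.*, vol. 18, no. 1, 1971.

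[6] I. Bansal and O. Günlük, "Warehouse problem with bounds, fixed costs and complementarity constraints," arXiv preprint, 2023.

[7] J. M. Morales, "The polyhedral structure of energy storage operations: Convex hull and valid inequalities," arXiv:2506.21470, 2025.

[8] Q. Ploussard, L. Livengood, and S. Kincic, "Modeling gaps in hydropower cascading system models: A systematic review of rule-based formulations," arXiv:2604.21062, 2026.

[9] A. Borghetti, C. D'Ambrosio, A. Lodi, and S. Martello, "An MILP approach for short-term hydro scheduling and unit commitment with head-dependent reservoir," *IEEE Trans. Power Syst.*, vol. 23, no. 3, 2008.

[10] J. P. S. Catalão, S. J. P. S. Mariano, V. M. F. Mendes, and L. A. F. M. Ferreira, "Scheduling of head-sensitive cascaded hydro systems: A nonlinear approach," *IEEE Trans. Power Syst.*, vol. 24, no. 1, 2009.

[11] R. M. Lima, M. G. Marcovecchio, A. Q. Novais, and I. E. Grossmann, "On the computational studies of deterministic global optimization of head dependent short-term hydro scheduling," *IEEE Trans. Power Syst.*, vol. 28, no. 4, 2013.

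[12] D. Gusfield, "Sensitivity analysis for combinatorial optimization," Ph.D. dissertation, Univ. California, Berkeley, 1980.

[13] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic shortest paths via quasi-convex maximization," in *Proc. ESA*, 2006.

[14] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," in *Proc. IEEE FOCS*, 2019.

[15] P. J. Carstensen, "The complexity of some problems in parametric linear and combinatorial programming," Ph.D. dissertation, Univ. Michigan, 1983.

[16] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *J. Comput. Syst. Sci.*, vol. 63, no. 2, 2001.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

[18] H. Fawzi and P. A. Parrilo, "Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity," arXiv:1311.2571, 2013.
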